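\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bfseries An elementary proof of the optimize-then-constrain
principle for e-variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saha and Ramdas showed that, when a least favorable pair exists, the
growth-optimal e-variable under a privacy, quantization, boundedness or
convex integral constraint is a monotone post-processing of the likelihood
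ratio of that pair. We give a simpler proof. In each case we maximize
pointwise first, which leaves a problem in at most two real variables, and
the solution of that problem gives the optimizer together with its formula.
Privacy and quantization become two cases of one lemma. The proof needs no
weak compactness, no multiplier theorem, and no differentiation of the
growth rate.
\end{abstract}

\section{Introduction}

An e-variable for a set $\cP_0$ of distributions is a nonnegative statistic
$E$ whose mean is at most one under every $P\in\cP_0$. We write
$\cE(\cP_0)$ for the set of these. Against an alternative $\cP_1$, an
e-variable is judged by its worst-case growth rate
$\inf_{Q\in\cP_1}\E_Q[\log E]$ \citep{GHK}. \citet{SR} maximize this rate
under four constraints.
\begin{enumerate}
\item \textbf{Local differential privacy (LDP).} The e-variable sees the
observation $X$ only through one $\eps$-private bit.
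\item \textbf{Quantization.} It takes at most two values.
\item \textbf{Boundedness.} It lies in a prescribed interval.
\item \textbf{Convex integral constraint.} The null mean of a convex penalty
$\phi(E)$ is at most $C$.
\end{enumerate}
Their main result, the \emph{optimize-then-constrain} principle, says that
all four optimizers are monotone transformations of the unconstrained one.
The answers look alike, but their four proofs use different tools.
\emph{Is there one elementary method behind all of them?}

We show that there is. \emph{Once one or two constants are fixed, each
problem can be solved separately at every sample point. It then remains only
to choose the constants.}

\subsection{Background and related work}

Fix distributions $P_0,P_1$, with expectations $\E_0,\E_1$ and densities
$p_0,p_1$ relative to $\mu=P_0+P_1$. Let $L=p_1/p_0\in[0,\infty]$. The pair
$(P_0,P_1)\in\cP_0\times\cP_1$ is a \emph{least favorable distribution (LFD)
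pair} if it maximizes both error probabilities of each of its likelihood
ratio tests \citep{Huber}. The tests $\one\{L>t\}$ and $\one\{L\ge t\}$ then
show that, for every bounded non-decreasing $f$,
\begin{equation}\label{eq:lfd}
\E_P[f(L)]\le\E_0[f(L)]\quad(P\in\cP_0),\qquad
\E_Q[f(L)]\ge\E_1[f(L)]\quad(Q\in\cP_1).
\end{equation}
\citet{Schied} used such pairs to reduce robust utility maximization to a
single model.

Results of \citet{SR} are cited with the prefix SR. Their privacy proof uses
extreme points and G\^ateaux derivatives. Their quantization proof uses the
Neyman--Pearson lemma and a Stieltjes derivative in the threshold. For
boundedness they use the Banach--Alaoglu theorem. For convex penalties they
use the theorems of de la Vall\'ee-Poussin and Dunford--Pettis, weak
semicontinuity, and an infinite-dimensional Karush--Kuhn--Tucker theorem.
This describes the version of April 2026. A later revision adds hypotheses
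to several statements; we have not examined its supplementary proofs.

Our ingredients have a long history. Optimizing in turn over the cells and
the levels of a quantizer is the idea of \citet{Lloyd}. For divergence
criteria see \citet{FG} and especially \citet{Lexa}, whose variational
formulation is the closest precedent for Lemma~\ref{lem:two}. Optimality of
likelihood ratio quantizers is treated by \citet{Tsi}, and private analogues
on finite alphabets by \citet{PAJL} and \citet{GNCI}. Extreme one-bit
private mechanisms are described by \citet{HLM} and \citet{NTL}. Clipped
likelihood ratios go back to \citet{Huber}, and \citet{JGBFR} calibrate one
by a scalar equation. Pointwise maximization of a Lagrangian is the method
of \citet{Everett}. Finite-dimensional duals of moment problems are studied
by \citet{BL} and \citet{CM}. We borrow ideas from these works but invoke
none of their theorems.

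\subsection{Our contribution}

We give a self-contained proof of the following statement, which combines
SR Theorems 2.3, 2.4, 3.1, 4.1, 5.1 and 6.1.

\begin{theorem}[Optimize-then-constrain]\label{thm:main}
Let $(P_0,P_1)$ be an LFD pair. Under each of the four constraints, the
optimizer $E^*$ for $P_0$ against $P_1$ is a non-decreasing function of $L$,
followed in the private case by randomized response. The hypotheses and
formulas are those of Theorems~\ref{thm:ldp}, \ref{thm:quant},
\ref{thm:bdd} and~\ref{thm:cvx}. Moreover, $E^*$ belongs to the class $\cE'$
of constrained e-variables for $\cP_0$, and
\[
\sup_{E\in\cE'}\inf_{Q\in\cP_1}\E_Q[\log E]
=\inf_{Q\in\cP_1}\E_Q[\log E^*]=\E_1[\log E^*].
\]
Here the convex penalty is constrained under $P_0$. If $\phi$ is
non-decreasing, it may instead be constrained under every $P\in\cP_0$.
\end{theorem}

The work lies in showing that the four optimizers exist and are monotone,
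and this is the part we simplify.
\begin{enumerate}
\item \textbf{Privacy and quantization.} We maximize one expression over a
mechanism and two levels, in either order. One chain of inequalities gives
the threshold rule, the threshold equation, and the absence of ties.
\item \textbf{Boundedness.} The intermediate value theorem supplies the
normalizing constant, so no separate existence proof is needed.
\item \textbf{Convex penalties.} We minimize a function of two multipliers.
A midpoint comparison bounds the cost of the pointwise maximizer by $2L$,
and this bound lets Fatou's lemma justify every limit.
\end{enumerate}
Two short steps are standard and essentially as in \citet{SR}: the pointwise
comparison in Lemma~\ref{lem:point}, and the passage to composite hypotheses
by \eqref{eq:lfd}. A few of the original statements fail in boundary cases.
We state the qualifications they need, and Appendix~\ref{app:ex} shows that
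these cannot be dropped.

\paragraph{Outline.}
Sections~\ref{sec:ldp}--\ref{sec:cvx} state the four solutions, and
Section~\ref{sec:comp} passes to composite hypotheses.
Sections~\ref{sec:disc} and~\ref{sec:conc} discuss scope and conclude.
Appendix~\ref{app:proofs} contains all proofs. Throughout,
$0\cdot(\pm\infty)=0$, functions are extended to endpoints by their limits,
and an undefined expected utility counts as $-\infty$. In
Sections~\ref{sec:ldp} and~\ref{sec:quant} we take $P_0\ne P_1$, since
otherwise $E=1$ is optimal. In Sections~\ref{sec:quant}--\ref{sec:cvx} we
take $P_1\ll P_0$, so that $L=dP_1/dP_0$ as in \citet{SR}.

\section{Local privacy constraint}\label{sec:ldp}

A binary mechanism releases a bit $Y$ with $\Pr(Y=1\mid X=x)=q(x)$. It is
$\eps$-LDP if
\[
q(x)\le e^\eps q(x')\quad\text{and}\quad 1-q(x)\le e^\eps(1-q(x'))
\qquad\text{for all }x,x'.
\]
Let $M_P^q$ be the law of $Y$ when $X\sim P$, and put
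\[
m_j=\E_j[q],\qquad J(q)=\kl(M_{P_1}^q\|M_{P_0}^q),\qquad
v(q)=(v_0,v_1)=\Big(\frac{1-m_1}{1-m_0},\frac{m_1}{m_0}\Big),
\]
with $0/0=1$. The likelihood ratio of the bit is $v_Y$, and its growth rate
is $J(q)$.

\subsection{The optimal binary mechanism}

For $\delta=1/(1+e^\eps)$, define the $\eps$-LDP mechanism
\begin{equation}\label{eq:qt}
q_t=\delta+(1-2\delta)\one\{L>t\}.
\end{equation}

\begin{theorem}[SR Theorem 2.3]\label{thm:ldp}
For each $\eps\in(0,\infty)$ there is $t\in(0,\infty)$ such that $q_t$
maximizes $J$ over all binary $\eps$-LDP mechanisms, $P_0(L=t)=0$, and
\begin{equation}\label{eq:t}
t=\frac{v_1-v_0}{\log v_1-\log v_0},\qquad (v_0,v_1)=v(q_t),\quad v_0<v_1.
\end{equation}
With this mechanism, $E^*=v_Y$ is log-optimal among all e-variables computed
from one $\eps$-LDP bit.
\end{theorem}

Since $v_1-v_0=(m_1-m_0)/(m_0(1-m_0))$, equation \eqref{eq:t} is the
threshold equation of \citet{SR}. Their revision allows extra randomization
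on $\{L=t\}$; the theorem shows that none is needed.

\subsection{Composite hypotheses}

\begin{theorem}[SR Theorem 2.4]\label{thm:ldpcomp}
Let $(P_0,P_1)$ be an LFD pair, and take $q_t$ and $E^*$ from
Theorem~\ref{thm:ldp}. Then, with $q$ ranging over binary $\eps$-LDP
mechanisms,
\[
\sup_q\inf_{P\in\cP_0,\,Q\in\cP_1}\kl(M_Q^q\|M_P^q)=J(q_t)=\sup_qJ(q),
\]
and $q_t$ attains both suprema. Also, $E^*$ is an e-variable for
$\{M_P^{q_t}:P\in\cP_0\}$. Its worst-case growth rate against
$\{M_Q^{q_t}:Q\in\cP_1\}$ is $J(q_t)$, the largest possible.
\end{theorem}

\section{Quantization constraint}\label{sec:quant}

Quantization to two levels is the case $\delta=0$ of the same problem. We
read the right side of \eqref{eq:t} as $0$ when $v_0=0$.

\begin{theorem}[SR Theorem 3.1]\label{thm:quant}
Among e-variables for $P_0$ with at most two values in $[0,\infty)$, every
maximizer of $\E_1[\log E]$ is almost surely of the form
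$E^*=u_1\one\{L>t\}+u_0\one\{L\le t\}$, where $u_0<u_1$ and
\[
u_1=\frac{P_1(L>t)}{P_0(L>t)},\qquad
u_0=\frac{P_1(L\le t)}{P_0(L\le t)},\qquad
t=\frac{u_1-u_0}{\log u_1-\log u_0}.
\]
If $t>0$, then $P_0(L=t)=0$. A maximizer exists if $\kl(P_1\|P_0)<\infty$.
The same holds when external randomization is allowed.
\end{theorem}

\section{Boundedness constraint}\label{sec:bdd}

Fix $0\le c_1\le1\le c_2<\infty$. We maximize $\E_1[\log E]$ subject to
$\E_0[E]\le1$ and $c_1\le E\le c_2$. Put
\[
E_\lambda=\min\{c_2,\max\{c_1,L/\lambda\}\},\qquad
B=c_2P_0(L>0)+c_1P_0(L=0).
\]

\begin{theorem}[SR Theorem 4.1]\label{thm:bdd}
If $\lambda>0$ satisfies $\E_0[E_\lambda]=1$, then $E_\lambda$ is the
$P_0$-a.s.\ unique maximizer. Such a $\lambda$ exists if $c_1<1<B$. In the
remaining cases a maximizer is the limit of $E_\lambda$ as
$\lambda\to\infty$ (if $c_1=1$) or as $\lambda\to0$ (if $B\le1$).
\end{theorem}

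\section{Convex integral constraint}\label{sec:cvx}

Let $\phi:(0,\infty)\to\mathbb R$ be strictly convex, with
$\phi(x)/x\to\infty$ as $x\to\infty$. Call $E\ge0$ \emph{feasible} if
$\E_0[E]\le1$ and $\E_0[\phi(E)]\le C$, and suppose that some $E$ is
feasible.

\begin{theorem}[SR Theorem 5.1]\label{thm:cvx}
There is a feasible $E^*=\psi(L)$, with $\psi$ non-decreasing, such that
$\E_1[\log(E/E^*)]<0$ for every feasible $E$ that is not $P_0$-a.s.\ equal
to $E^*$. Thus $E^*$ maximizes $\E_1[\log E]$, and it is the only maximizer
if the maximum is finite.

Unless the feasible set is a single constant, there are $\lambda,\gamma\ge0$
such that $\psi(l)$ is the unique maximizer of
$l\log x-\lambda x-\gamma\phi(x)$ over $x\ge0$. In that case $\psi(l)>0$ for
$l>0$. If also $\phi$ is differentiable, then $\psi$ is strictly increasing
and
\[
L/E^*=\lambda+\gamma\phi'(E^*)\qquad\text{wherever }E^*>0.
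\]
\end{theorem}

We do not assume that $\kl(P_1\|P_0)$ or the optimal growth rate is finite.

\section{Composite testing with an LFD pair}\label{sec:comp}

Call a possibly randomized statistic $E$ \emph{monotone} if, for every $s$,
$\Pr(E>s\mid X)$ is a non-decreasing function of $L$. Every non-decreasing
function of $L$ is monotone, and so is the e-variable of
Theorem~\ref{thm:ldp}.

\begin{theorem}[SR Theorem 6.1]\label{thm:comp}
Let $(P_0,P_1)$ be an LFD pair, $U$ a non-decreasing utility, and $\cE_0'$
any class of e-variables for $P_0$. Suppose that a monotone $E^*$ maximizes
$\E_1[U(E)]$ over $\cE_0'$. Then $E^*\in\cE':=\cE_0'\cap\cE(\cP_0)$ and
\[
\sup_{E\in\cE'}\inf_{Q\in\cP_1}\E_Q[U(E)]
=\inf_{Q\in\cP_1}\E_Q[U(E^*)]=\E_1[U(E^*)].
\]
These equalities also hold for every subclass of $\cE'$ containing $E^*$.
Moreover, $\E_P[\phi(E^*)]\le\E_0[\phi(E^*)]$ for all $P\in\cP_0$ and all
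non-decreasing $\phi$ that are bounded below.
\end{theorem}

Theorem~\ref{thm:main} follows by applying this, with $U=\log$, to the four
optimizers above.

\section{Discussion}\label{sec:disc}

\paragraph{Other utilities.}
Theorem~\ref{thm:comp} allows any non-decreasing utility. The proof of
Theorem~\ref{thm:bdd} covers any strictly increasing, strictly concave one.
The first version of \citet{SR} also has, in its appendix, a
general-utility variant of the convex integral result. That variant is not
part of Theorem~\ref{thm:main}, and we make no claim about it.

\paragraph{Where the logarithm helps.}
In a general moment problem, optimal multipliers need not produce an optimal
solution \citep{CM}, because the pointwise maximizer may leave part of the
budget unspent. For the logarithm, halving an e-variable loses only $\log2$
of utility. This gives the bound \eqref{eq:dom}, which rules out the
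difficulty. It plays the role of the asymptotic elasticity condition of
\citet{KS}.

\section{Conclusion}\label{sec:conc}

Each of the four optimizers solves a scalar problem at every sample point,
and the data enter that problem only through $L$, as the weight on the
utility. This explains their monotonicity. Their existence needs compactness
only in the plane.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Sections~\ref{sec:ldp} and~\ref{sec:quant}}

Fix $\delta\in[0,1/2)$, and assume $P_1\ll P_0$ if $\delta=0$. Let
$\cQ_\delta$ be the set of mechanisms with values in $[\delta,1-\delta]$.
For $q\in\cQ_\delta$ and $u=(u_0,u_1)\in[0,\infty)^2$, put
$f_z=p_1\log z-p_0z$ and
\[
G(q,u)=1+\E_1[\log u_Y]-\E_0[u_Y]
=1+\int\big(qf_{u_1}+(1-q)f_{u_0}\big)\,d\mu .
\]
For $a>0$ and $b\ge0$, the function $b\log z-az$ has the unique maximizer
$z=b/a$. The first expression for $G$ therefore gives
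\begin{equation}\label{eq:var}
\max_uG(q,u)=G(q,v(q))=J(q).
\end{equation}
If $J(q)>0$, then $0<m_0<1$ and $v(q)$ is the only maximizer. The second
expression for $G$ lets us maximize over $q$ pointwise.

\begin{lemma}\label{lem:two}
Up to replacing $q$ by $1-q$, every maximizer $q$ of $J$ on $\cQ_\delta$
equals $q_t$ almost everywhere, where $t$ satisfies \eqref{eq:t}. If $t>0$,
then $P_0(L=t)=0$. A maximizer exists if $\delta>0$ or
$\kl(P_1\|P_0)<\infty$.
\end{lemma}

\begin{proof}
\textbf{Step 1: form.} Let $q$ be a maximizer and $v=v(q)$. Since
$P_0\ne P_1$, we have $J(q)\ge J(q_1)>0$. So we may label the outputs to
make $v_0<v_1$. Put $t=(v_1-v_0)/(\log v_1-\log v_0)$. Then
$f_{v_1}>f_{v_0}$ exactly when $L>t$. The set $T=\{f_{v_1}=f_{v_0}\}$ is
$\{L=t\}$ if $t>0$, and is empty if $t=0$. The maximizers $q'$ of
$G(\cdot,v)$ are thus the mechanisms that agree with $q_t$ a.e.\ outside
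$T$. For each of them,
\[
J(q)\ \ge\ J(q')\ \ge\ G(q',v)\ \ge\ G(q,v)\ =\ J(q).
\]
Equality holds throughout. Hence $q$ is one of the $q'$, and every $q'$ has
$v(q')=v$. The identity $(1-m_0)v_0+m_0v_1=1$ shows that all the $q'$ have
the same null mean $m_0$. They are arbitrary on $T$, so $P_0(T)=0$ and
$P_1(T)=tP_0(T)=0$. Therefore $q=q_t$ a.e.

\textbf{Step 2: existence.} Consider
\[
F(u)=\max_{q\in\cQ_\delta}G(q,u)
=1+\int\max_{a\in\{\delta,1-\delta\}}\big(af_{u_1}+(1-a)f_{u_0}\big)\,d\mu .
\]
If $\delta>0$, all $v(q)$ lie in the square $[\delta,1/\delta]^2$, where $F$
is continuous by bounded convergence. If $\delta=0$, use the square
$[0,\infty]^2$ with $f_\infty=-\infty$. The integrand
$\max\{f_{u_0},f_{u_1}\}$ is then continuous in $u$, with values in
$[-\infty,\infty)$, and is at most the integrable function $p_1\log^+L$. So
$F$ is upper semicontinuous by Fatou's lemma.

In both cases $F$ has a maximizer $u$ on the square. We may take it finite,
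since replacing an infinite coordinate by $1$ cannot decrease $F$. If $q^*$
attains $F(u)$, then $J(q^*)\ge F(u)\ge F(v(q))\ge J(q)$ for all
$q\in\cQ_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
Take $\delta=1/(1+e^\eps)$. We first show that no $\eps$-LDP mechanism $q$
beats all of $\cQ_\delta$. Constant mechanisms have $J=0$, so suppose
$a=\inf q<b=\sup q$. Put $w=(b-a)/(1-2\delta)$ and
$r=\delta+(q-a)/w\in\cQ_\delta$. Then
\[
q=w\cdot r+(a-w\delta)\cdot1+(1-b-w\delta)\cdot0 .
\]
The three weights sum to one. Since $w\delta=(b-a)/(e^\eps-1)$, the privacy
inequalities $b\le e^\eps a$ and $1-a\le e^\eps(1-b)$ say exactly that the
last two are nonnegative. Convexity of relative entropy gives
$J(q)\le wJ(r)\le J(r)$. Lemma~\ref{lem:two} now provides the maximizer
$q_t$, and $t>0$ because $v_0>0$. Finally, an e-variable $u_Y$ based on $q$
has growth rate at most $G(q,u)\le J(q)\le J(q_t)$.
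\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldpcomp}]
Apply Theorem~\ref{thm:comp}, whose proof uses only \eqref{eq:lfd}, to the
e-variables based on $q_t$. This gives the claims about $E^*$. For
$P\in\cP_0$ and $Q\in\cP_1$, formula \eqref{eq:var} for the pair $(P,Q)$
then gives
\[
\kl(M_Q^{q_t}\|M_P^{q_t})\ge1+\E_Q[\log E^*]-\E_P[E^*]\ge J(q_t).
\]
For any $\eps$-LDP mechanism $q$, the infimum over $(P,Q)$ is at most
$J(q)\le J(q_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
A two-valued e-variable is $u_Y$ for some $q\in\cQ_0$, and its growth rate
is at most $G(q,u)\le J(q)$. Conversely, for any $q\in\cQ_0$, some indicator
$q'$ maximizes $G(\cdot,v(q))$. The likelihood ratio of the nonrandomized
bit $q'(X)$ has growth rate $J(q')\ge G(q',v(q))\ge J(q)$. So the optimal
rate is $\sup_{\cQ_0}J$, with or without randomization. It is attained
exactly when $q$ maximizes $J$ and $u=v(q)$. Apply Lemma~\ref{lem:two} with
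$\delta=0$.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:bdd} and~\ref{sec:cvx}}

\begin{lemma}\label{lem:point}
Let $U$ be strictly increasing on an interval $I$, and let $c$ be a cost
function on $I$. Suppose that for each $l\ge0$ the function $lU(x)-c(x)$ has
a finite maximum on $I$, attained only at $\psi(l)$. Then $\psi$ is
non-decreasing. If $E^*=\psi(L)$ and an $I$-valued $E$ have integrable costs
with $\E_0[c(E)]\le\E_0[c(E^*)]$, then $\E_1[U(E)-U(E^*)]\le0$, with
equality only if $E=E^*$ $P_0$-a.s.
\end{lemma}

\begin{proof}
The point $\psi(l)$ beats every smaller $x$, and increasing $l$ can only
increase its advantage. So $\psi$ is non-decreasing. Next,
$L(U(E)-U(E^*))\le c(E)-c(E^*)$, strictly where $E\ne E^*$. Integrate this
under $P_0$.
\end{proof}

We also use the following continuity fact.

\emph{$(*)$ Let concave functions $H_n$ on an interval converge pointwise in
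its interior to a concave $H$, finite there, with a unique maximizer $x^*$.
Then maximizers of $H_n$ converge to $x^*$.}

Indeed, if $x^*<y<z$ with $y,z$ interior, then $H(y)>H(z)$. So eventually
$H_n(y)>H_n(z)$, and concavity puts the maximizers of $H_n$ below $z$. The
other side is symmetric.

\begin{proof}[Proof of Theorem~\ref{thm:bdd}]
The unique maximizer of $L\log x-\lambda x$ on $[c_1,c_2]$ is $E_\lambda$.
So Lemma~\ref{lem:point} with $c(x)=\lambda x$ gives the first claim. By
bounded convergence, $\E_0[E_\lambda]$ is continuous in $\lambda$, with
limits $B$ at $0$ and $c_1$ at $\infty$. It therefore takes the value $1$ if
$c_1<1<B$. If $c_1=1$, only $E=1$ is feasible. If $B\le1$, the limit at $0$
is feasible and equals the upper bound $c_2$ $P_1$-a.s.

For another strictly increasing, strictly concave utility $U$, let
$E_\lambda$ maximize $LU(x)-\lambda x$ on $[c_1,c_2]$. By $(*)$ it is
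continuous in $\lambda$ and has the same limits (divide by $\lambda$ for the
limit at $\infty$). The proof then applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Suppose first that $\phi\ge C$ on $[0,1]$. A feasible $E$ then has
$C\ge\E_0[\phi(E)]\ge\phi(\E_0[E])\ge C$. By strict convexity, $E$ is
constant and equals the unique minimizer of $\phi$ on $[0,1]$. There is
nothing more to prove.

Otherwise fix $x_0\in(0,1)$ with $\phi(x_0)<C$, and put
\[
g(x)=(g_1(x),g_2(x))=(x-1,\ \phi(x)-C).
\]
Each $g_j:[0,\infty)\to(-\infty,\infty]$ is convex, continuous, bounded
below, and negative at $x_0$. Feasibility means $\E_0[g_j(E)]\le0$ for
$j=1,2$.

\textbf{Step 1: maximize pointwise.} Let
$\theta=(\lambda,\gamma)\in[0,\infty)^2\setminus\{0\}$. The function
$L\log x-\theta\cdot g(x)$ tends to $-\infty$ as $x\to\infty$. It is
strictly concave, except when $L=\gamma=0$, in which case it is linear and
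strictly decreasing. So it has a unique maximizer $E_\theta\ge0$, which is
continuous in $\theta$ by $(*)$.

Compare $E_\theta$ with $(E_\theta+x_0)/2$. The move lowers $L\log x$ by at
most $L\log2$. By convexity, it lowers $\theta\cdot g(x)$ by at least
$\frac12\theta\cdot g(E_\theta)$. It cannot be an improvement, so
\begin{equation}\label{eq:dom}
\theta\cdot g(E_\theta)\le2L .
\end{equation}
In particular, $g_j(E_\theta)$ is $P_0$-integrable whenever $\theta_j>0$.

\textbf{Step 2: choose $\theta$.} To avoid infinite growth rates, we measure
utility relative to $R=(1-\eta)x_0+\eta E_{(1,1)}$. By convexity, we can fix
$\eta\in(0,1)$ so small that both $\E_0[g_j(R)]$ are negative. For
$\theta\in[0,\infty)^2$, define
\[
h(\theta)=\sup_{x>0}\big\{L\log(x/R)-\theta\cdot g(x)\big\},\qquad
D(\theta)=\E_0[h(\theta)].
\]
The supremum may be taken over rational $x$, so $h$ is measurable, and it is
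lower semicontinuous in $\theta$. Taking $x=R$ gives
$h(\theta)+\theta\cdot g(R)\ge0$. Hence $D$ is lower semicontinuous by
Fatou's lemma, and $D(\theta)\to\infty$ as $|\theta|\to\infty$. Also
$D(0)=\infty$, while $D(1,1)<\infty$ because $E_{(1,1)}/R\le1/\eta$. So $D$
attains a finite minimum at some $\theta\ne0$. Put $E^*=E_\theta$.

\textbf{Step 3: perturb $\theta$.} Let $\theta'$ be $\theta+se_j$ or
$(1-s)\theta$, where $0<s\le1/2$ and $e_1,e_2$ are the unit vectors. The
point $E_{\theta'}$ attains $h(\theta')$ and is a competitor for
$h(\theta)$. Therefore
\[
0\le D(\theta')-D(\theta)\le\E_0\big[(\theta-\theta')\cdot g(E_{\theta'})\big].
\]
Only coordinates with $\theta'_j>0$ occur on the right, so the integrand is
integrable. The two choices of $\theta'$ give
\[
\E_0[g_j(E_{\theta+se_j})]\le0,\qquad
\E_0[\theta\cdot g(E_{(1-s)\theta})]\ge0 .
\]
The first integrand is bounded below by a constant. The second is at most
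$4L$ by \eqref{eq:dom}. Letting $s\downarrow0$ and applying Fatou's lemma to
each, we get
\[
\E_0[g_j(E^*)]\le0\quad(j=1,2),\qquad \E_0[\theta\cdot g(E^*)]\ge0 .
\]
So $E^*$ is feasible, and every feasible $E$ has
$\E_0[\theta\cdot g(E)]\le0\le\E_0[\theta\cdot g(E^*)]$.
Lemma~\ref{lem:point} with $c=\theta\cdot g$ now gives monotonicity and the
strict inequality. Taking $E=x_0$ there shows that $\E_1[\log E^*]$ is
defined in $(-\infty,\infty]$, so $E^*$ also maximizes the growth rate.

Finally, $\psi(l)>0$ for $l>0$ because $\log0=-\infty$. If $\phi$ is
differentiable, a positive maximizer $x=\psi(l)$ satisfies
$l/x=\lambda+\gamma\phi'(x)$. This recovers $l$ from $x$, so $\psi$ is
strictly increasing.
\end{proof}

\subsection{Proof for Section~\ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Apply \eqref{eq:lfd} to $\Pr(E^*>s\mid X)$. It shows that $E^*$ is
stochastically largest over $\cP_0$ at $P_0$, and stochastically smallest
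over $\cP_1$ at $P_1$. The first fact gives $\E_P[E^*]\le\E_0[E^*]\le1$ and
the claim about $\phi$. The second gives the equality in
\[
\inf_{Q\in\cP_1}\E_Q[U(E)]\le\E_1[U(E)]\le\E_1[U(E^*)]
=\inf_{Q\in\cP_1}\E_Q[U(E^*)],
\]
a chain that holds for every $E\in\cE_0'$.
\end{proof}

\section{Counterexamples in the boundary cases}\label{app:ex}

These examples explain the qualifications in our statements. They are not
used in the proofs.

\begin{enumerate}
\item \emph{Not every root of the threshold equation is optimal.} Let $L$ be
uniform on $\{0,1,2\}$ under $P_0$. The values $(u_0,u_1)=(1/2,2)$ and
$t=3/(2\log4)\in(1,2)$ solve the equations of Theorem~\ref{thm:quant}, with
growth rate $\frac13\log2$. The threshold $t=0$ gives the larger rate
$\log\frac32$.

\item \emph{Infinite growth can destroy existence or uniqueness.} For
$k\ge1$, let $P_1(k)=2^{-k}$ and $P_0(k)\propto\exp(-4^k)$. The two-valued
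e-variables $\frac12+\one\{X=k\}/(2P_0(k))$ have growth rates tending to
infinity, so no two-valued maximizer exists. For the same pair, with
$\phi(x)=x^2$ and $C=2$, every $a\sqrt L$ with $0<a\le1$ is feasible and has
infinite growth rate.

\item \emph{Clipping need not exhaust the budget.} If $B<1$ in
Section~\ref{sec:bdd}, no $E_\lambda$ has null mean one. The spare budget
can be spent on $\{L=0\}$ without changing the growth rate, so
$P_0$-a.s.\ uniqueness fails.

\item \emph{A single feasible constant need not have multipliers.} For
$\phi(x)=(x-1)^2$ and $C=0$, only $E=1$ is feasible. The multiplier equation
would force $L$ to be constant.

\item \emph{A non-monotone penalty need not transfer to the whole null.}
Take $\cP_0=\{\mathrm{Ber}(p):p\le3/4\}$ and $\cP_1=\{\mathrm{Ber}(1)\}$.
The pair $(\mathrm{Ber}(3/4),\mathrm{Ber}(1))$ is least favorable, with
$L=4X/3$. For $\phi(x)=(x-1)^2$ and $C=1/3$, the ratio $L$ is feasible under
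$P_0$, so $E^*=L$. Its expected penalty under $\mathrm{Ber}(0)$ is $1>C$.
\end{enumerate}

\end{document}
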